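\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tV}{\tilde{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Convergence Proof for\\ Distributionally Robust Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cautious learning agent should not overestimate its policy, and should still reach optimal behaviour. The distributionally robust policy iteration scheme of Smirnova, Dohmatob and Mary pursues both goals by evaluating the worst policy in a Kullback--Leibler ball around the greedy one. We give a short, self-contained proof of their convergence theorem. Every policy in such a ball is itself greedy, so the classical monotonicity argument applies and no error propagation analysis is needed. The conclusion is stronger than the original: convergence is geometric instead of polynomial, for any radii. We also prove the safety guarantee, in a form valid for every initialization. Its printed form omits a condition on the initial value, without which it is false.
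\end{abstract}

\section{Introduction}
\label{sec:intro}

Caution in reinforcement learning is usually expected to cost time. An agent that deliberately undervalues its policy introduces an error at each update, and these errors could delay or prevent convergence.

This paper concerns the cautious version of modified policy iteration (MPI) proposed by \citet{sdm}. There, an adversary may perturb the greedy policy within a Kullback--Leibler (KL) ball during evaluation. Their main result, Theorem~1, has two parts: (A) with radii of order $t^{-\eta}$, the loss after $N$ iterations is $\mathcal O(N^{-\eta})$; (B) the robust values lie below the exactly evaluated ones, which lie below the optimum.

The existing proof treats the adversary as a source of evaluation error. It combines a Lipschitz estimate for the Bellman operator in the policy, Pinsker's inequality, the asymptotics of $\sum_{t<N}\gamma^{N-t}t^{-\eta}$, and the error propagation theorem of \citet{scherrer}, which carries most of the work.

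We use none of these. At finite KL divergence the adversary can only move probability between actions that the greedy policy already plays, and these actions are tied. The first robust update of each iteration is therefore a step of value iteration. After subtracting a constant from the initial value, the remaining updates can only increase the values, as in the classical analysis of exact MPI \citep{ps,bt}.

The paper makes the following contributions:
\begin{itemize}
\item We prove part (A) from the definitions, using the observation above and one induction. The accumulated error term drops out of the bound, which leaves the rate $\gamma^N$.
\item We prove part (B) with an extra term that vanishes when the initial value is at most $V^\star$ or evaluation is run to convergence. Examples show that this term cannot be removed, and that the exact and robust evaluations must use the same policies.
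\end{itemize}

\section{Preliminaries}
\label{sec:preliminaries}

Fix a Markov decision process with a finite set $\mathcal S$ of $S$ states, a finite action set $\mathcal A$, transition probabilities $p(s'|s,a)$, rewards $|r(s,a)|\le R_{\max}$ and discount factor $\gamma\in[0,1)$. Policies are stationary and may be stochastic. Inequalities, maxima and minima of vectors are state-wise, and a scalar added to a vector is added to each entry. For $V\in\mathbb R^{\mathcal S}$ let
\[
Q_V(s,a):=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s'),\qquad
[\T^\pi V](s):=\sum_a\pi(a|s)Q_V(s,a),
\]
and $\T^\star V:=\max_\pi\T^\pi V$. The set of greedy policies is $\G(V):=\{\pi:\T^\pi V=\T^\star V\}$.

We call $F:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ a \emph{Bellman operator} if
\begin{equation}
\label{eq:bellman}
U\le V\ \Rightarrow\ FU\le FV,\qquad\text{and}\qquad F(V+c)=FV+\gamma c\quad(c\in\mathbb R).
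\end{equation}
Each $\T^\pi$ has these properties, and they pass to state-wise maxima and minima. Applying $F$ to $U\le V+\|U-V\|_\infty$ shows that $F$ is a $\gamma$-contraction \citep{blackwell}. Thus $F^\infty V:=\lim_kF^kV$ exists and is the fixed point of $F$. The fixed point of $\T^\star$ is the optimal value $V^\star$.

Throughout, $m\in\{1,2,\dots,\infty\}$ is the number of evaluation updates per iteration, and $q:=\gamma^m\le\gamma$, with $\gamma^\infty=0$ and $0^0=1$. Iterating~\eqref{eq:bellman} gives, for Bellman operators $F$ and $H$,
\begin{equation}
\label{eq:power}
F^m(V+c)=F^mV+qc,\qquad\text{and}\qquad F\le H,\ U\le V\ \Rightarrow\ F^mU\le H^mV.
\end{equation}
One iteration of exact MPI picks $\pi\in\G(V)$ and replaces $V$ by $(\T^\pi)^mV$.

\section{Distributionally robust policy iteration}
\label{sec:dr-pi}

The robust scheme keeps the greedy step of MPI and changes the operator used for evaluation. Section~\ref{sec:operator} recalls this operator and identifies its effect at a greedy policy. Section~\ref{sec:evaluation} gives the scheme and its convergence and safety guarantees.

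\subsection{Adversarial Bellman operator}
\label{sec:operator}

\begin{definition}[\citealp{sdm}]
For a policy $\pi$ and radii $\epsilon\in[0,\infty)^{\mathcal S}$, the uncertainty set and the adversarial Bellman operator are
\[
\mathcal U_\epsilon(\pi):=\{\tilde\pi:\KL(\tilde\pi(\cdot|s)\,\|\,\pi(\cdot|s))\le\epsilon(s)\text{ for all }s\},
\qquad
\T^{\pi^\epsilon}V:=\min_{\tilde\pi\in\mathcal U_\epsilon(\pi)}\T^{\tilde\pi}V.
\]
\end{definition}

This is a minimum of Bellman operators, hence a Bellman operator. Since $\pi\in\mathcal U_\epsilon(\pi)$,
\begin{equation}
\label{eq:order}
\T^{\pi^\epsilon}\le\T^\pi\le\T^\star.
\end{equation}
At a vector for which $\pi$ is greedy, the three operators agree.

\begin{lemma}
\label{lem:greedy}
If $\pi\in\G(V)$, then $\mathcal U_\epsilon(\pi)\subseteq\G(V)$. Consequently $\T^{\pi^\epsilon}V=\T^\star V$.
\end{lemma}

\begin{proof}
A policy is greedy exactly when, at each state $s$, it is supported on the maximizers of $Q_V(s,\cdot)$. Finite KL divergence forces the support of $\tilde\pi(\cdot|s)$ to lie in that of $\pi(\cdot|s)$.
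\end{proof}

The lemma concerns only the first evaluation update. In later updates the ties may be broken, and the adversary can then lower the value (see Section~\ref{sec:examples}).

\subsection{Convergence and safety of robust evaluation}
\label{sec:evaluation}

Given $\tV_0\in\mathbb R^{\mathcal S}$ and radii $\epsilon_0,\epsilon_1,\ldots\in[0,\infty)^{\mathcal S}$, distributionally robust MPI computes, for $t\ge1$,
\begin{equation}
\label{eq:scheme}
\pi_t\in\G(\tV_{t-1}),\qquad \tV_t=F_t^m\,\tV_{t-1},\qquad\text{where }F_t:=\T^{\pi_t^{\epsilon_{t-1}}}.
\end{equation}
\citet{sdm} take $\epsilon_t(s)=Cn_t(s)^{-\eta}$ if the visit count satisfies $n_t(s)\ge t/S$, and $\epsilon_t(s)=0$ otherwise, with $C,\eta>0$. We allow any radii. The exact evaluation step, the evaluation error and the accumulated error are
\[
V_t:=(\T^{\pi_t})^m\tV_{t-1},\qquad
\delta_t:=\tV_t-V_t,\qquad
E_N:=\sum_{t=1}^{N-1}\gamma^t\|\delta_{N-t}\|_\infty .
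\]

\begin{theorem}[Distributionally robust MPI]
\label{th:main}
Run~\eqref{eq:scheme} with any $m\in\{1,2,\dots,\infty\}$, initial value, radii and choice of greedy policies. Let $\tilde\ell_t:=\tV_t-V^\star$, $L:=\|\tilde\ell_0\|_\infty$ and $L_+:=\max\{0,\max_s\tilde\ell_0(s)\}$.
\begin{itemize}
\item[(A)] \textbf{Sub-optimality bound.} For all $N\ge1$,
\begin{equation}
\label{eq:A}
\|\tilde\ell_N\|_\infty\le\frac{2\gamma^N}{1-\gamma}L,
\qquad
E_N\le\frac{3N\gamma^N}{1-\gamma}L.
\end{equation}
In particular, for any $C,\eta>0$,
\begin{equation}
\label{eq:A-original}
\|\tilde\ell_N\|_\infty\le\frac{4R_{\max}}{(1-\gamma)^2}E_N+\frac{2\gamma^N}{1-\gamma}\|\tilde\ell_0\|_\infty,
\qquad
E_N=\mathcal O_N\!\left(\frac{CS^\eta}{(1-\gamma)N^\eta}\right).
\end{equation}
\item[(B)] \textbf{Safety guarantee.} For all $t\ge1$,
\begin{equation}
\label{eq:B}
\tV_t\le V_t\le V^\star+\gamma^{mt}L_+ .
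\end{equation}
In particular, $\tV_t\le V_t\le V^\star$ if $\tV_0\le V^\star$ or $m=\infty$. The same holds with $V_t$ replaced by the value $W_t$ obtained by evaluating exactly from the start: $W_0:=\tV_0$, $W_t:=(\T^{\pi_t})^mW_{t-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{sec:proof}.
\end{proof}

\begin{remark}
Display~\eqref{eq:A-original} is part (A) of the original theorem. The original part (B) asserts $\tV_t\le V_t\le V^\star$ with no condition on $\tV_0$, and does not specify which policies the exact evaluation uses. Section~\ref{sec:examples} shows that the assertion is false for general $\tV_0$. It is also false if $V_t$ comes from a separate run of MPI that selects its own policies.
\end{remark}

\begin{remark}
One may instead compute the adversarial policy once per iteration, by the re-weighting $\pi_t(a|s)\exp(-Q_{\tV_{t-1}}(s,a)/\lambda(s))$ of \citet{sdm}. The exponential factor is constant on the support of $\pi_t(\cdot|s)$, so normalizing returns $\pi_t$. This variant is thus exact MPI, and is covered by the case of zero radii.
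\end{remark}

\section{Related work}
\label{sec:related-work}

\paragraph{Exact MPI}
The monotonicity argument under the condition $V_0\le\T^\star V_0$ is due to \citet{ps}. Enforcing that condition by a constant shift is also classical: see the analysis of $\lambda$-policy iteration in \citet[Proposition~2.8]{bt}, and \citet{llw} for a recent use. Convergence of exact MPI from any initial value is treated by \citet{cr} and \citet[Section~2.5]{bertsekas}. Our induction is an adaptation of these ideas, written out in full. What we add is that, by Lemma~\ref{lem:greedy}, it applies to the nonlinear operators $F_t$ and bounds the errors $\delta_t$ at the same time.

\paragraph{Approximate MPI}
\citet{scherrer} control arbitrary errors through three coupled recursions. Both \citet{sdm} and the follow-up of \citet{sd} on regularized schemes first estimate the errors and then invoke that analysis. We proceed in the opposite order: convergence is proved directly, and the error estimate follows from it.

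\paragraph{Robust MDP and adversarial RL}
\citet{ks} prove convergence of MPI when the adversary perturbs transitions. The fact that KL balls cannot enlarge the support is standard in that setting; see, e.g., \citet[Section~5.1]{hpw}. The adversary of \citet{tessler} perturbs actions, but may play actions that the agent would never choose. In these models the adversary generally changes the optimal value, whereas in~\eqref{eq:scheme} it does not.

\section{Examples}
\label{sec:examples}

Two small examples explain the form of part (B). The proof does not depend on them.

First, take one state, one action, zero reward, $\gamma>0$, $m<\infty$ and $\tV_0=1$. Then $V^\star=0$ and $\tV_t=V_t=\gamma^{mt}$. Hence $V_t\le V^\star$ fails at every iteration, and~\eqref{eq:B} holds with equality.

Next, take the following deterministic process, where each entry gives the reward and the next state.
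\begin{center}
\begin{tabular}{lccccc}
\toprule
State & $w$ & $x$ & $y$ & $g$ & $z$\\
\midrule
Action 1 & $(0,x)$ & $(0,z)$ & $(2,z)$ & $(12,z)$ & $(0,z)$\\
Action 2 & $(0,y)$ & $(0,g)$ & $(1,g)$ & $(12,z)$ & $(0,z)$\\
\bottomrule
\end{tabular}
\end{center}
Let $\gamma=1/2$, $m=2$ and $\tV_0=0\le V^\star$, and let greedy policies be uniform over tied actions. Take $n_0\equiv1$ and $C=\log2$, so that at $x$ the first uncertainty set contains every distribution. After one iteration, the values at $(x,y,g,z)$ are $(3,2,12,0)$ for exact MPI and $(0,2,12,0)$ for robust MPI. In the second iteration both runs move to $g$ from $x$ and from $y$, which gives these states the values $6$ and $7$. From $w$, however, the exact run moves to $x$ and the robust run moves to $y$. The resulting values at $w$ are $3$ and $7/2$. So the robust value can exceed that of a separate exact run.

This process also locates a gap in the original proof of (A), which passes from the $\sqrt{\epsilon}$ given by Pinsker's inequality to an error bound linear in $\epsilon$. For small $C$, the adversary shifts a probability $d$ at $x$, where $C=2d^2+\mathcal O(d^4)$. Hence $|\delta_1(x)|=6d\sim3\sqrt{2C}$ as $C\to0$, and no linear bound holds uniformly in the radius. Theorem~\ref{th:main} shows that the claimed rate is nevertheless valid.

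\section{Conclusion}
\label{sec:conclusion}

A KL adversary centred at a greedy policy can only redistribute probability among tied actions. As a result, distributionally robust MPI converges at the rate of value iteration, whether or not the radii shrink, and an elementary monotonicity argument proves it. Like the original theorem, ours concerns the scheme~\eqref{eq:scheme}, which has exact greedy steps and no additional sampling noise. We make no claim about the entropy-regularized variant, whose policies have full support.

\begin{thebibliography}{99}

\bibitem[Bertsekas(2018)]{bertsekas}
D.~P. Bertsekas. \emph{Abstract Dynamic Programming}, 2nd edition. Athena Scientific, 2018.

\bibitem[Bertsekas and Tsitsiklis(1996)]{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem[Blackwell(1965)]{blackwell}
D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36, 1965.

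\bibitem[Canbolat and Rothblum(2013)]{cr}
P.~G. Canbolat and U.~G. Rothblum. (Approximate) iterated successive approximations algorithm for sequential decision processes. \emph{Annals of Operations Research}, 208, 2013.

\bibitem[Ho et~al.(2026)]{hpw}
C.~P. Ho, M.~Petrik and W.~Wiesemann. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591, 2026.

\bibitem[Kaufman and Schaefer(2013)]{ks}
D.~L. Kaufman and A.~J. Schaefer. Robust modified policy iteration. \emph{INFORMS Journal on Computing}, 25, 2013.

\bibitem[Liu et~al.(2025)]{llw}
J.~Liu, W.~Li and K.~Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.

\bibitem[Puterman and Shin(1978)]{ps}
M.~L. Puterman and M.~C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. \emph{Management Science}, 24, 1978.

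\bibitem[Scherrer et~al.(2015)]{scherrer}
B.~Scherrer, M.~Ghavamzadeh, V.~Gabillon, B.~Lesner and M.~Geist. Approximate modified policy iteration and its application to the game of Tetris. \emph{Journal of Machine Learning Research}, 16, 2015. Conference version: arXiv:1205.3054.

\bibitem[Smirnova and Dohmatob(2019)]{sd}
E.~Smirnova and E.~Dohmatob. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621, 2019.

\bibitem[Smirnova et~al.(2019)]{sdm}
E.~Smirnova, E.~Dohmatob and J.~Mary. Distributionally robust reinforcement learning. arXiv:1902.08708, 2019.

\bibitem[Tessler et~al.(2019)]{tessler}
C.~Tessler, Y.~Efroni and S.~Mannor. Action robust reinforcement learning and applications in continuous control. arXiv:1901.09184, 2019.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\begin{proof}
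\textit{Part (B).}
Suppose that $\tV_{t-1}\le X\le V^\star+q^{t-1}L_+$. Apply $F_t^m$, $(\T^{\pi_t})^m$ and $(\T^\star)^m$ to the three terms respectively. By~\eqref{eq:power} and~\eqref{eq:order},
\[
\tV_t\le(\T^{\pi_t})^mX\le V^\star+q^tL_+ .
\]
Since $\tV_0\le V^\star+L_+$, induction with $X=\tV_{t-1}$ gives~\eqref{eq:B}. Taking $X=W_{t-1}$ instead gives the claim for $W_t$.

\medskip
\textit{Part (A).}
Let $K:=2L/(1-\gamma)$ and $U_t:=\tV_t-q^t(K-L)\le\tV_t$. We show by induction that
\begin{equation}
\label{eq:invariant}
V^\star-\gamma^tK\le U_t\le\T^\star U_t .
\end{equation}
For $t=0$, the relations $\|\tV_0-V^\star\|_\infty=L$ and $K-2L=\gamma K$ give
\[
V^\star-K\le U_0\le V^\star-\gamma K=\T^\star(V^\star-K)\le\T^\star U_0 .
\]
Assume~\eqref{eq:invariant} at $t-1$. The vectors $U_{t-1}$ and $\tV_{t-1}$ differ by a constant. Hence $F_t^mU_{t-1}=U_t$ by~\eqref{eq:power}, and $F_tU_{t-1}=\T^\star U_{t-1}$ by Lemma~\ref{lem:greedy} and~\eqref{eq:bellman}. In particular $F_tU_{t-1}\ge U_{t-1}$, so the sequence $(F_t^kU_{t-1})_{k\ge0}$ is nondecreasing. Its $m$-th term, or its limit if $m=\infty$, is $U_t$. Therefore
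\[
V^\star-\gamma^tK=\T^\star(V^\star-\gamma^{t-1}K)\le\T^\star U_{t-1}=F_tU_{t-1}\le U_t\le F_tU_t\le\T^\star U_t ,
\]
which proves~\eqref{eq:invariant}.

Combining~\eqref{eq:invariant} with~\eqref{eq:B}, we obtain for all $t\ge1$
\[
V^\star-\gamma^tK\le\tV_t\le V_t\le V^\star+\gamma^tL .
\]
Thus $\|\tilde\ell_t\|_\infty\le\gamma^tK$ and $\|\delta_t\|_\infty\le\gamma^t(K+L)\le3\gamma^tL/(1-\gamma)$. Each of the $N-1$ terms of $E_N$ is then at most $3\gamma^NL/(1-\gamma)$, which proves~\eqref{eq:A}. Finally, \eqref{eq:A-original} follows because $E_N\ge0$ and $N^{1+\eta}\gamma^N\to0$.
\end{proof}

\end{document}
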